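# The Price of Nested Prediction Sets with Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set is *nested* if hiding covariates can only enlarge it. Zaffran, Josse, Romano and Dieuleveut proved that an averaged form of this property is free when entries are missing completely at random. We study the pointwise form.

First, it is forced by a natural robustness requirement. Suppose that a distribution-free method keeps its marginal coverage under every missing-at-random mechanism at test time. For continuous features, it can then be replaced by randomized nested sets of no larger expected size, on every pattern with an observed entry.

Second, take independent features on finite alphabets, with probabilities bounded below, and finitely many labels. Whatever the law of the label given the features, every nested predictor is matched by one that reads a number of features independent of the dimension $d$. The match is up to $\varepsilon$ in coverage and size and $\delta$ in the missing rate. With the same slack, the best nested predictor is learnable from $O(\log d)$ incomplete records.

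Third, for correlated Gaussian data with entries missing independently at rate $p$, the best nested length is the value of the square-root Lasso with penalty $p$, up to logarithms and a variance inflation factor. In a dense linear model with independent features, nestedness is asymptotically free when $o(\sqrt d)$ entries are missing. It makes the covariates useless when many more than $\sqrt d$ are missing.

**Keywords:** missing values, conformal prediction, missingness shift, isotonicity, juntas

## 1 Introduction

**Prediction sets with missing covariates.** Let $(X,Y)\sim P$, with $d$ features. A *mask* $m\subseteq[d]$ lists the missing features, and $\mathrm{obs}(m)$ is its complement. A *predictor* is a measurable set-valued map $C(x,m)\subseteq\mathcal Y$ that depends on $x$ only through $x_{\mathrm{obs}(m)}$. It may use an independent random seed. Sizes are measured by $\Lambda$, which is Lebesgue measure in regression and counting measure in classification.

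We call a random mask $M$ *MCAR* if it is independent of $(X,Y)$. We call it *MAR* if each $\mathbb P(M=m\mid X,Y)$ is almost surely a function of $X_{\mathrm{obs}(m)}$ (Rubin, 1976). Both conventions include the condition $Y\perp M\mid X$. The mask $B_p$ hides each feature independently with probability $p\in(0,1)$, independently of everything else. A predictor is *mask-conditionally valid* (MCV) if it covers with probability at least $1-\alpha$ given $M$.

**More missing values, more uncertainty.** Zaffran et al. (2024, Section 3) formalize this principle in two ways for interval lengths. Their property (Len-2) orders expected lengths along $m\subseteq m'$, and their Theorem 3.6 shows that it is free under MCAR. Their property (Len-1) orders lengths at each $x$, and the Gaussian oracle satisfies it. Even that oracle moves its center, so deleting a measurement can rule out a response that the full record allows. The next definition forbids this.

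**Definition 1.1 (Nested predictor).** $C$ is *nested* if $C(x,m)\subseteq C(x,m')$ for every $x$, every $m\subseteq m'$ and every seed. For a mask law $\mu$, write
$$\mathrm{cov}(C)=\mathbb P\big(Y\in C(X,\emptyset)\big),\qquad \mathrm{size}_\mu(C)=\sum_m\mu(m)\,\mathbb E\Lambda\big(C(X,m)\big).$$

**Missingness shift.** The way features are collected can change after deployment. A clinician may, for instance, decide which test to order after reading the previous one. A nested predictor is protected against any such change, since
$$\mathbb P\big(Y\in C(X,M)\big)\ge \mathrm{cov}(C)\quad\text{for every random mask }M.\tag{1}$$
If $\mathrm{cov}(C)\ge1-\alpha$, it is also MCV under MCAR. We ask: **when is nestedness necessary, and how much of the information in the covariates survives it?**

### 1.1 Background in the literature

MCV was introduced by Zaffran et al. (2023) and developed by Zaffran et al. (2024). Fan et al. (2025, 2026) treat general mechanisms through likelihood ratios and learned embeddings. Moayedikia (2026) pools calibration scores under an assumed ordering of their quantiles across masks. Li et al. (2026) build successive prediction sets that are valid at all stages of an acquisition process. Missingness shift has been studied for point prediction by Zhou et al. (2023) and Rockenschaub et al. (2024). We know of no earlier result on the optimal size of sets that are nested over all masks.

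Guarding against every completion of a record is a classical idea (Manski, 2003; de Cooman and Zaffalon, 2004). Globerson and Roweis (2006) train classifiers against feature deletion, and Ma et al. (2024) obtain minimax rates for estimation under nonignorable missingness. Xu et al. (2010) show that robustifying a *linear* predictor yields the square-root Lasso (see also Belloni et al., 2011). Our lower bound applies to all predictors.

The scale $\sqrt d$ is familiar from adversarial *substitution* of coordinates (Mahloujifar et al., 2019). Deletion is weaker, because an observed value is always correct. The closest phenomenon to Section 3 is the "It Ain't Over Till It's Over" theorem of Mossel et al. (2010): a random restriction rarely determines a balanced function with small influences.

### 1.2 Overview of the contributions (and outline)

Section 2 shows that distribution-free validity under MAR shifts already costs as much as nestedness. Section 3 proves the main structural result: for independent discrete features, nested sets can exploit only boundedly many features. It also gives a nearly optimal learning method. Section 4 treats dependent continuous features, with a lower bound and a conformal method that nearly attains it for Gaussian data.

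| Requirement | Setting | Price | Reference |
|---|---|---|---|
| Ordered expected lengths | MCAR | None | Zaffran et al. (2024) |
| Distribution-free validity under MAR shifts | Continuous features | At least that of nestedness | Theorem 2.2 |
| Nested sets | Independent discrete features, finite labels | Boundedly many usable features | Theorem 3.1 |
| Nested sets | Correlated Gaussian data | Lasso penalty $p$, up to logarithms and variance inflation | Corollary 4.3 |
| Nested sets | Dense Gaussian linear model | None if $p\sqrt d\to0$, all covariate information if $p\sqrt d\to\infty$ | Theorem 4.4 |

The paper is theoretical, and the constants of Section 3 are too large for practical use. Complete proofs are in the appendices.

## 2 When is nestedness unavoidable?

A *method* turns $n$ i.i.d. records from $P$ into a predictor $\widehat C$. The training records are masked by a fixed MCAR law, which may leave them complete.

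**Definition 2.1 (MAR-shift validity).** A method is *MAR-shift valid* at level $\alpha$ if $\mathbb P(Y\in\widehat C(X,M))\ge1-\alpha$ for every $P$ and every MAR mask $M$ on an independent test record.

Only marginal coverage is required, and the test mechanism is fixed before training. If $P$ were known, this requirement would be easy to meet. Under MAR, the law of $Y$ given $X_{\mathrm{obs}(m)}$ does not change on conditioning on $M=m$, so its conditional quantiles remain valid. A distribution-free method cannot use this fact.

**Theorem 2.2 (Reduction to nested sets).** *Let $\widehat C$ come from a MAR-shift valid method. Fix $P$ and a nonempty set $\mathcal M$ of masks. With $X'$ an independent copy of $X$, put*
$$\chi=\mathbb P\big(\exists m\in\mathcal M: X_{\mathrm{obs}(m)}=X'_{\mathrm{obs}(m)}\big),\qquad \Delta=\inf_{N\in\mathbb N^*}\Big\{\frac{(n+1)^2}{2N}+\frac{N^2\chi}{2}\Big\}.$$
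*There is a randomized nested predictor $C$ with $\mathrm{cov}(C)\ge1-\alpha-\Delta$ and*
$$\mathbb E\Lambda\big(C(X,m)\big)\le\mathbb E\Lambda\big(\widehat C(X,m)\big)\quad\text{for all }m\in\mathcal M .$$

**Remark 2.3 (Size of $\Delta$).** If every feature is atomless, take all masks except $[d]$. Then $\chi=\Delta=0$ for every $n$. If the features are independent and $\mathbb P(X_j\ne X_j')\ge\lambda$, take $\mathcal M=\{m:|m|\le\lambda d/2\}$. Chernoff's bound gives $\chi\le e^{-\lambda d/8}$, so $\Delta\to0$ when $d\to\infty$ and $n=e^{o(d)}$.

**Proof sketch.** We use the sample-and-resample device of Barber (2020). A sample of size $n$ cannot distinguish $P$ from a large finite population drawn from $P$. In that population, the observed entries identify the record. Giving each record its least favorable mask is therefore a MAR mechanism.

**Remark 2.4 (Adaptive acquisition).** Suppose that $X_1$ is atomless and that $\mathcal M$ consists of the masks that observe it. The mechanism in the proof then reads $X_1$ and chooses what else to acquire. So validity under two-step acquisition policies already implies the conclusion for this $\mathcal M$.

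## 3 How many features can nested sets use?

**Assumption 1.** The label takes $c<\infty$ values. The features are independent, each takes finitely many values, and each value has probability at least $\lambda>0$.

The law of $Y$ given $X$ is arbitrary.

### 3.1 A dimension-free sparsity theorem

For $J\subseteq[d]$ and a set $A$ of pairs $(x_J,y)$, define
$$C_{J,A}(x,m)=\{y:\ (x'_J,y)\in A\text{ for some }x'_J\text{ that agrees with }x\text{ on }J\setminus m\}.\tag{2}$$
This predictor is nested and ignores all features and mask entries outside $J$. For a mask law $\mu$, let $\mu^\delta$ be the law of $M\cup B_\delta$ with $M\sim\mu$.

**Theorem 3.1 (Nested predictors are matched by sparse ones).** *Under Assumption 1, let $\varepsilon,\delta\in(0,1)$ and*
$$k=(9/\lambda)^{24c^3/(\delta\varepsilon^3)} .$$
*For every deterministic nested $C$ and every mask law $\mu$, there are $J$ with $|J|\le k$ and $A$ such that*
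$$\mathrm{cov}(C_{J,A})\ge\mathrm{cov}(C)-\varepsilon,\qquad \mathrm{size}_\mu(C_{J,A})\le\mathrm{size}_{\mu^\delta}(C)+\varepsilon .$$
*For randomized $C$, the same holds with a mixture of such predictors.*

**Interpretation.** Sparsity is here a consequence of nestedness. The label may be determined by many weak features together, but a nested set gains essentially nothing from what is invisible in every group of $k$ features.

The slack $\delta$ is harmless at most missing rates. The size of $C$ under $B_p$ is nondecreasing in $p$ and at most $c$. Raising $p$ by $\delta$ therefore increases it by more than $\varepsilon$ only on a set of rates of Lebesgue measure at most $c\delta/\varepsilon$.

**Proof sketch.** If changing $x_j$ can change a nested set, then hiding $x_j$ must enlarge it. The total influence of the features is thus bounded by the derivative of the size in the missing rate. This derivative is at most $c/\delta$ on average over $[0,\delta]$. Friedgut's (1998) argument then isolates $k$ features, and we rebuild a nested predictor on them. Dinur and Safra (2005) pair the derivative formula with Friedgut's theorem in a similar way for monotone Boolean functions. Here there is no monotonicity in $x$, and the derivative is taken in the mask.

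**Proposition 3.2 (The dependence on $\delta$ is of the right order).** *Let $c=2$, $\lambda=1/2$, $\varepsilon=1/10$ and $\delta\le1/8$. The conclusion of Theorem 3.1 fails in general if $k$ is replaced by a number below $2^{\lfloor1/(4\delta)\rfloor}/10$.*

**Remark 3.3 (Some restriction on dependence is needed).** Let the features be the shares of $Y$ in a secret sharing scheme with threshold $d/2$ (Shamir, 1979). Returning $\{Y\}$ when enough shares are visible, and $\mathcal Y$ otherwise, is nested. Yet any smaller group of features is independent of $Y$.

### 3.2 Learning the best nested predictor

Theorem 3.1 reduces the search over all nested predictors to polynomially many candidates. Fix $\mu$, $\delta$ and $\varepsilon<\alpha/4$, and alphabets of size at most $1/\lambda$. Replace $k$ by $\min(\lfloor k\rfloor,d)$, and put
$$H=d^k2^{c\lambda^{-k}},\qquad n_0=\frac{c^2}{2\varepsilon^2}\log\frac{4H}{\varepsilon}.$$

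**Algorithm 1.**

1. If some set of $k$ features is fully observed in fewer than $n_0$ training records, return $\mathcal Y$.
2. For each $(J,A)$ with $|J|=k$, estimate $\mathrm{cov}(C_{J,A})$ and $\mathrm{size}_\mu(C_{J,A})$ by averages over the records that observe $J$.
3. Among mixtures of these candidates with estimated coverage at least $1-\alpha+2\varepsilon$, return one of smallest estimated size.

Given the $k$-dimensional marginals of $\mu$, the running time is polynomial in $n$ and $d$ for fixed $\varepsilon,\delta,\lambda,c$.

**Theorem 3.4 (Validity and near-optimality).**

*(i) For every $P$ on these alphabets and every MCAR law of the training masks, the output $\widehat C$ covers with probability at least $1-\alpha$ under every test mechanism.*

*(ii) Suppose that Assumption 1 holds and that training entries are missing independently with probabilities at most $p_0<1$. There is $K=K(\varepsilon,\delta,\lambda,c,p_0)$ such that, if $n\ge K\log(2d)$, then with probability at least $1-2\varepsilon$,*
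$$\mathrm{size}_\mu(\widehat C)\le3\varepsilon+\inf\big\{\mathrm{size}_{\mu^\delta}(C):\ C\text{ nested},\ \mathrm{cov}(C)\ge1-\alpha+4\varepsilon\big\}.$$

The competitors in (ii) may know $P$ and read all $d$ features.

## 4 Dependent features: the missing rate as a Lasso penalty

We now take $X\in\mathbb R^d$ and $Y\in\mathbb R$. For a positive semidefinite matrix $\Gamma$ of order $d+1$, put
$$R_\Gamma(\tau)=\min_{b\in\mathbb R^d}\Big\{(w_b^\top\Gamma w_b)^{1/2}+\tau\|b\|_1\Big\},\qquad w_b=(-b,1).$$
When $\Gamma$ is the covariance of $(X,Y)$, the first term is $\mathrm{sd}(Y-b^\top X)$. Then $R_\Gamma$ is the population value of the square-root Lasso.

### 4.1 A lower bound for all nested sets

**Assumption 2.** $(X,Y)$ has a positive $C^1$ density $f$. Its score $\xi=-\nabla\log f(X,Y)$ has a finite, invertible Fisher matrix $\mathcal I=\mathbb E\xi\xi^\top$. For all $j\le d$ and $u>0$, $\mathbb P(|\xi_j|>\kappa u)\le2e^{-u^2/2}$.

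This assumption requires neither linearity nor independence.

**Theorem 4.1 (Lasso lower bound).** *Under Assumption 2, every nested $C$ with $\mathrm{cov}(C)\ge1-\alpha$ satisfies*
$$\mathbb E\big[\Lambda(C(X,B_p))\,;\,B_p\ne[d]\big]\ \ge\ \Big(\frac75-2\alpha-2p^d\Big)\,R_{\mathcal I^{-1}}\Big(\frac{p}{2\kappa\sqrt{\log(4d)}}\Big).$$
*The same bound holds for every MAR-shift valid method, at every sample size.*

**Proof sketch.** We move each feature by a little less than $p$ while raising the missing rate from $0$ to $p$. Coordinate by coordinate, the growth of the set compensates for the motion. This comparison of two derivatives follows the pattern of Aizenman and Grimmett (1991). The largest shift of $Y$ that such a motion can disguise is the dual of the square-root Lasso. Integrating over shifts, as in Pratt (1961), bounds the length.

### 4.2 A conformal method that nearly attains it

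Fix $b\in\mathbb R^d$ and $L>0$, and let $\bar x_j$ be $x_j$ clipped to $[-L,L]$. The intervals
$$C_t(x,m)=\Big[\sum_{j\notin m}b_j\bar x_j\ \pm\ \Big(t+L\sum_{j\in m}|b_j|\Big)\Big]\tag{3}$$
are nested by the triangle inequality. We calibrate $t$ by split conformal prediction (Vovk et al., 2005), using the worst completion of each record.

**Algorithm 2.** For $n\ge1/\alpha$ calibration records, compute
$$S_i=\Big|Y_i-\sum_{j\notin M_i}b_j\bar X_{ij}\Big|+L\sum_{j\in M_i}|b_j| .$$
Return $C_{\hat t}$, where $\hat t$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest $S_i$.

**Proposition 4.2 (Validity and length).**

*(i) If the complete records are i.i.d., Algorithm 2 covers with probability at least $1-\alpha$. The calibration and test mechanisms are arbitrary and may differ.*

*(ii) Let $(X,Y)$ be centered with covariance $\Gamma$, with $\mathrm{Var}\,X_j=1$ and $\mathbb P(|X_j|>u)\le2e^{-u^2/2}$. Suppose that each entry is missing with probability at most $p$, and take $L=\sqrt{2\log(e/p)}$. The expected length is at most*
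$$\frac{14}{\alpha}\big(\mathrm{sd}(Y-b^\top X)+pL\|b\|_1\big).$$
*For some $b$ with at most $\lceil p^{-2}\rceil$ nonzero entries, it is at most $(28/\alpha)R_\Gamma(pL)$.*

**Corollary 4.3 (Gaussian data).** *Let $(X,Y)$ be centered Gaussian with invertible covariance $\Gamma$ and $\mathrm{Var}\,X_j=1$. Let $\kappa^2=\max_j1/\mathrm{Var}(X_j\mid X_{-j},Y)$, and assume $\alpha\le1/4$ and $p^d\le1/5$. The infimum $\Lambda^\star$ of $\mathbb E\Lambda(C(X,B_p))$ over nested $C$ with $\mathrm{cov}(C)\ge1-\alpha$ satisfies*
$$\frac{R_\Gamma(p)}{4\kappa\sqrt{\log(4d)}}\ \le\ \Lambda^\star\ \le\ \frac{28}{\alpha}\sqrt{2\log(e/p)}\;R_\Gamma(p).$$
*The upper bound is attained with at most $\lceil p^{-2}\rceil$ features.*

We do not close the logarithmic gap in general. In the next model, both the threshold and the limiting constants are exact.

### 4.3 A threshold at $\sqrt d$ missing entries

**Theorem 4.4 (Dense linear model).** *Let $Y=d^{-1/2}\sum_jX_j+\sigma\zeta$, with $X_1,\dots,X_d,\zeta$ independent standard Gaussians. Fix $\sigma>0$ and $\alpha\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha/2)$. Define $\Lambda^\star$ as in Corollary 4.3. As $d\to\infty$ with $p=p_d\le1/2$,*
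$$\Lambda^\star\to\begin{cases}2z\sigma&\text{if }p\sqrt d\to0,\\[2pt] 2z\sqrt{1+\sigma^2}&\text{if }p\sqrt d\to\infty.\end{cases}$$
*In the second case, every MAR-shift valid method has expected length at least $2z\sqrt{1+\sigma^2}-o(1)$ under the mask $B_p$, whatever its sample size.*

**Interpretation.** The first limit is the oracle length with complete data. The second is the oracle length with no covariates. In contrast, a statistician who knows this model is valid under every MAR mechanism, with expected length at most $2z\sqrt{\sigma^2+p}$ under $B_p$. For small $\sigma$ and $p$, the price of being distribution-free is therefore an arbitrarily large factor, and more data do not reduce it.

## Appendices

Appendix A proves the result of Section 2. Appendices B and C prove those of Sections 3 and 4. We use the Margulis–Russo formula: for any real function $g$ of masks,
$$\frac{d}{dt}\mathbb Eg(B_t)=\sum_j\mathbb E\big[g(B_t\cup\{j\})-g(B_t\setminus\{j\})\big].\tag{4}$$
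It holds because the expectation is multilinear in the $d$ inclusion probabilities.

## A Reduction to nested sets: Theorem 2.2

Let $\varphi(x,m,y)=\mathbb P(y\in\widehat C(x,m))$, with training data from $P$. Put
$$\psi(x,m,y)=\min\{\varphi(x,m',y):\ m'\in\mathcal M,\ m'\supseteq m\},$$
where an empty minimum equals $1$. The function $\psi$ depends on $x$ only through $x_{\mathrm{obs}(m)}$ and is nondecreasing in $m$. Hence, for a uniform seed $U$ on $[0,1]$, the predictor $C(x,m)=\{y:\psi(x,m,y)\ge U\}$ is nested.

Since $\psi\le\varphi$ on $\mathcal M$, Fubini's theorem gives the size inequality. Let $m^*(x,y)$ be the first minimizer of $\varphi(x,\cdot,y)$ over $\mathcal M$. Then
$$\mathrm{cov}(C)=\mathbb E\,\varphi\big(X,m^*(X,Y),Y\big).$$

Draw a pool of $N$ independent records from $P$, and let $Q$ be their empirical law. Train the method on $n$ draws from $Q$. Test it on another draw, with mask $M=m^*(X,Y)$. Let $\pi$ be the resulting coverage, averaged over the pool.

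With probability at least $1-N^2\chi/2$, no two members of the pool agree on $\mathrm{obs}(m)$ for any $m\in\mathcal M$. For such a pool and each $m\in\mathcal M$, the vector $X_{\mathrm{obs}(m)}$ determines $(X,Y)$ under $Q$. Masks outside $\mathcal M$ never occur. So $M$ is MAR under $Q$, and validity gives
$$\pi\ge1-\alpha-N^2\chi/2 .$$

The $n+1$ sampled indices are distinct except with probability at most $(n+1)^2/(2N)$. Given distinct indices, the records are i.i.d. from $P$, and the coverage equals $\mathrm{cov}(C)$. Thus $\pi\le\mathrm{cov}(C)+(n+1)^2/(2N)$. Combine the two bounds and take the infimum over $N$. ∎

## B Sparsity of nested sets

### B.1 Proof of Theorem 3.1

On finite spaces, a randomized predictor is a finite mixture of deterministic ones. It therefore suffices to treat deterministic $C$. For a function $f$ of $X$, write $\mathrm{Inf}_j(f)=\mathbb E\,\mathrm{Var}(f(X)\mid X_{-j})$.

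**Step 1: a mask with small total influence.** For a mask $b$, define
$$f_{b,y}(x)=\mathbf 1\{y\in C(x,b)\},\qquad \ell(b)=\mathbb E\Lambda(C(X,b)),\qquad I(b)=\sum_{y,j}\mathrm{Inf}_j(f_{b,y}).$$
The function $f_{b\cup\{j\},y}$ does not depend on $x_j$, and it dominates $f_{b,y}$. Conditional expectation is the best $L^2$ approximation, so
$$\mathrm{Inf}_j(f_{b,y})\le\mathbb E(f_{b\cup\{j\},y}-f_{b,y})^2=\mathbb E(f_{b\cup\{j\},y}-f_{b,y}).$$
Hence $I(b)\le\sum_j[\ell(b\cup\{j\})-\ell(b\setminus\{j\})]$. Let $T$ be uniform on $[0,\delta]$. By (4) and $0\le\ell\le c$,
$$\mathbb EI(B_T)\le c/\delta .$$

Put $S(b)=\sum_m\mu(m)\ell(m\cup b)$ and $s=\mathrm{size}_{\mu^\delta}(C)\le c$. Nestedness gives $\mathbb ES(B_T)\le s$. Some mask $b$ therefore satisfies $S(b)+\frac{\varepsilon\delta}{2c}I(b)\le s+\frac\varepsilon2$. For this mask,
$$S(b)\le s+\frac\varepsilon2,\qquad I(b)\le I_0:=\frac{3c^2}{\varepsilon\delta}.\tag{5}$$
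Fix it, and write $f_y=f_{b,y}$.

**Step 2: choice of the features.** This step is Friedgut's argument, applied to all labels at once. Set
$$a=\frac{\varepsilon}{2c},\qquad\eta=\varepsilon a,\qquad D=\frac{2I_0}{\eta}=\frac{12c^3}{\delta\varepsilon^3},\qquad\rho=(\lambda/9)^{1/4}.$$
Let $g=\sum_{V\subseteq[d]}g^V$ denote the orthogonal (Hoeffding) decomposition of a function of $X$. We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). On a finite product space whose coordinate values all have probability at least $\lambda$, it gives
$$\sum_V\rho^{2|V|}\|g^V\|_2^2\le\|g\|_{4/3}^2 .$$

Apply it to $g=f_y-\mathbb E[f_y\mid X_{-j}]=\sum_{V\ni j}f_y^V$. Since $f_y$ is $\{0,1\}$-valued, $|g|\le1$ and $\mathbb E|g|=2\,\mathrm{Inf}_j(f_y)$. Thus
$$\sum_{V\ni j,\ |V|\le D}\|f_y^V\|_2^2\le3\rho^{-2D}\,\mathrm{Inf}_j(f_y)^{3/2}.$$

Let $\theta=\rho^{4D}/(9D^2)$ and $J=\{j:\sum_y\mathrm{Inf}_j(f_y)>\theta\}$. Since $I_0\le D$ and $D\ge12$,
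$$|J|\le I_0/\theta\le9D^3(9/\lambda)^D\le(9/\lambda)^{2D}=k .$$

Put $g_y(x_J)=\mathbb E[f_y\mid X_J=x_J]$. We have $\sum_{y,V}|V|\,\|f_y^V\|_2^2=I(b)\le I_0$. Splitting the sets $V$ at size $D$ gives
$$\sum_y\mathbb E[g_y(1-g_y)]=\sum_y\sum_{V\not\subseteq J}\|f_y^V\|_2^2\le\frac{I_0}{D}+3\rho^{-2D}\sqrt\theta\,I_0=\eta.\tag{6}$$
Define $A=\{(x_J,y):g_y(x_J)\ge1-a\}$.

**Step 3: coverage.** If $Y\in C(X,\emptyset)$, then $f_Y(X)=1$ by nestedness. Therefore
$$\mathrm{cov}(C)-\mathrm{cov}(C_{J,A})\le\sum_y\mathbb P\big(f_y(X)=1,\ g_y(X_J)<1-a\big)=\sum_y\mathbb E\big[g_y\mathbf 1\{g_y<1-a\}\big].$$
By (6), this is at most $\eta/a=\varepsilon$.

**Step 4: size.** Fix $m$, $y$ and $x_J$ with $y\in C_{J,A}(x,m)$, and let $x'_J$ be a witness in (2). Condition on $X_J=x_J$, and put $X'=(x'_J,X_{J^c})$. By independence of the features, $y\in C(X',b)$ has conditional probability $g_y(x'_J)\ge1-a$. The vectors $X$ and $X'$ differ only inside $m$, so
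$$C(X',b)\subseteq C(X',m\cup b)=C(X,m\cup b).$$
Summing over $y$ and averaging over $x_J$ gives
$$(1-a)\,\mathbb E\Lambda(C_{J,A}(X,m))\le\ell(m\cup b).$$
Average over $m\sim\mu$ and use (5). This yields $\mathrm{size}_\mu(C_{J,A})\le S(b)+ac\le s+\varepsilon$. ∎

### B.2 Proof of Proposition 3.2

Put $w=\lfloor1/(4\delta)\rfloor-1$. Take $w$ address bits and $2^w$ data bits, all independent and fair. Let $Y$ be the data bit selected by the address, and let $\mu$ be the point mass at $\emptyset$.

Let $C$ return $\{Y\}$ when the address and the selected bit are observed, and $\{0,1\}$ otherwise. It is nested, with $\mathrm{cov}(C)=1$ and $\mathrm{size}_{\mu^\delta}(C)\le1+(w+1)\delta\le5/4$.

Suppose that $C'$ reads only the features in $J$. Given an address whose data bit lies outside $J$, the label is fair and independent of $X_J$. Hence
$$\mathrm{cov}(C')\le\tfrac12\mathrm{size}_\mu(C')+|J|2^{-w}.$$
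Coverage at least $0.9$ and size at most $1.35$ force $|J|\ge0.225\cdot2^w>2^{w+1}/10$. ∎

### B.3 Proof of Theorem 3.4

Condition on the training masks. Under MCAR, the complete records remain i.i.d. from $P$. If the algorithm stops at its first step, it always covers.

Otherwise there are at most $H$ candidates. Each estimate averages at least $n_0$ values of a function of $(X_J,Y)$ with range in $[0,c]$. By Hoeffding's inequality, all estimates are within $\varepsilon$ of their means, except with probability at most $4He^{-2n_0\varepsilon^2/c^2}=\varepsilon$. The same accuracy then holds for all mixtures. The constraint is feasible, because $A$ may contain every pair.

(i) On the accuracy event, $\mathrm{cov}(\widehat C)\ge1-\alpha+\varepsilon$. So $\mathbb E\,\mathrm{cov}(\widehat C)\ge1-\alpha$, and (1) concludes.

(ii) Put $r=(1-p_0)^k$. By Chernoff's bound, every $J$ is observed in at least $nr/2$ records, except with probability at most $d^ke^{-nr/8}$. For a suitable $K$, this probability is at most $\varepsilon$ and $nr/2\ge n_0$.

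Let $C$ be a competitor. Theorem 3.1 gives a mixture of candidates, after padding each $J$ with unused features. Its coverage is at least $1-\alpha+3\varepsilon$, and its size is at most $\mathrm{size}_{\mu^\delta}(C)+\varepsilon$. On the accuracy event this mixture is feasible, and the size of the output exceeds its size by at most $2\varepsilon$. ∎

## C Dependent features

### C.1 Missing entries absorb small shifts

Call $F(x,m)\in[0,1]$ a *monotone family* if it depends on $x$ only through $x_{\mathrm{obs}(m)}$ and is nondecreasing in $m$. For a nested $C$ and a fixed $y$, the probability over the seed that $y\in C(x,m)$ is a monotone family.

**Lemma C.1.** *Let $W\in\mathbb R^d$ have a positive $C^1$ density $f$ with integrable score $\xi=-\nabla\log f(W)$. For every monotone family $F$ and every $v\in\mathbb R^d$,*
$$\mathbb EF(W+v,\emptyset)-\mathbb EF(W,B_p)\le\sum_j\mathbb E(|v_j\xi_j|-p)_+ .$$
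*If $W$ is Gaussian, the left side is also at most $\mathbb E|\sum_jh(v_j\xi_j)|$, where $h(u)=\mathrm{sign}(u)(|u|-p)_+$.*

*Proof.* Since $\nabla f$ is integrable, translation of $f$ is continuously differentiable in $L^1$. Integrating $\partial_jf$ along lines also gives $\mathbb E[\xi_j\mid W_{-j}]=0$.

For $\theta\in[0,1]$, put $W_\theta=W+(1-\theta)v$, $B=B_{\theta p}$ and $\Psi(\theta)=\mathbb EF(W_\theta,B)$. The quantity to be bounded is $\Psi(0)-\Psi(1)$. Let
$$D_j=F(W_\theta,B\cup\{j\})-F(W_\theta,B\setminus\{j\})\in[0,1].$$
By (4),
$$\Psi'(\theta)=\sum_j\Big(p\,\mathbb ED_j-\mathbb E\big[F(W_\theta,B)\,v_j\xi_j\big]\Big).\tag{7}$$

Let $\omega$ be an integrable function of $W$ with $\mathbb E[\omega\mid W_{-j}]=0$. Since $F(W_\theta,B\cup\{j\})$ does not depend on $W_j$,
$$\mathbb E[F(W_\theta,B)\,\omega]=-\mathbb E[\mathbf 1\{j\notin B\}D_j\,\omega]\le\mathbb E[D_j|\omega|].\tag{8}$$
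Taking $\omega=v_j\xi_j$ in (7) gives
$$\Psi'(\theta)\ge\sum_j\mathbb E[D_j(p-|v_j\xi_j|)]\ge-\sum_j\mathbb E(|v_j\xi_j|-p)_+ .$$
Integrating over $\theta$ proves the first claim.

For Gaussian $W$, the variable $\xi_j$ is symmetric and independent of $W_{-j}$. So (8) applies to $\omega=v_j\xi_j-h(v_j\xi_j)$, which is bounded by $p$ in absolute value. Then (7) gives $\Psi'(\theta)\ge-\mathbb E|\sum_jh(v_j\xi_j)|$. ∎

### C.2 Proof of Theorem 4.1

Put $\Gamma=\mathcal I^{-1}$, $u_0=2\sqrt{\log(4d)}$, $\tau=p/(\kappa u_0)$ and $R=R_\Gamma(\tau)$. Let $b$ attain $R$, and define $v\in\mathbb R^d$ and $t\in\mathbb R$ by
$$(v,t)=\Gamma w_b\big/(w_b^\top\Gamma w_b)^{1/2}.$$
The optimality condition for $b$ is $v\in\tau\,\partial\|b\|_1$. Hence $\|v\|_\infty\le\tau$ and $b^\top v=\tau\|b\|_1$. It follows that
$$t=w_b^\top(v,t)+b^\top v=R,\qquad (v,t)^\top\mathcal I\,(v,t)=1 .$$

Fix $u\in[-1,1]$. The total variation distance between the laws of $(X,Y)$ and $(X+uv,Y+uR)$ is at most $\frac{|u|}2\mathbb E|(v,t)^\top\xi|\le\frac{|u|}2$. Thus
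$$\mathbb P\big(Y+uR\in C(X+uv,\emptyset)\big)\ge1-\alpha-|u|/2 .$$

Apply Lemma C.1 to $X$ conditionally on $Y=y$, with shift $uv$ and label $y+uR$. The conditional score is $(\xi_1,\dots,\xi_d)$, which is integrable for almost every $y$. After averaging over $y$, the error is at most
$$\sum_j\mathbb E(\tau|\xi_j|-p)_+\le\frac{dp}{u_0}\int_{u_0}^\infty2e^{-s^2/2}\,ds\le\frac{2d\,e^{-u_0^2/2}}{u_0^2}\le\frac1{40}.$$
Therefore
$$\mathbb P\big(Y+uR\in C(X,B_p),\ B_p\ne[d]\big)\ge1-\alpha-\frac{|u|}2-\frac1{40}-p^d .$$

Every measurable set $E$ satisfies $\Lambda(E)\ge R\int_{-1}^1\mathbf 1\{Y+uR\in E\}\,du$. Integration gives the lower bound $(1.45-2\alpha-2p^d)R$, which implies the claim. For a method, apply Theorem 2.2 with all masks except $[d]$, so that $\Delta=0$. ∎

### C.3 Proofs of Proposition 4.2 and Corollary 4.3

**Validity.** Let $E_i=|Y_i-b^\top\bar X_i|$ be the complete-data scores. They are exchangeable with the test score, and
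$$E_i\le S_i\le E_i+2L\sum_{j\in M_i}|b_j| .$$
So $\hat t$ is at least the conformal quantile of the $E_i$. This gives $\mathbb P(Y\in C_{\hat t}(X,\emptyset))\ge1-\alpha$, and (1) proves (i).

**Length.** Put $s=\mathrm{sd}(Y-b^\top X)$. Clipping costs $\mathbb E|X_j-\bar X_j|\le2e^{-L^2/2}/L\le p$. Hence $\mathbb ES_i\le s+3pL\|b\|_1$.

At least $\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$ of the scores are at least $\hat t$. Thus $\mathbb E\hat t\le(2/\alpha)(s+3pL\|b\|_1)$. The expected length is at most $2\mathbb E\hat t+2pL\|b\|_1$, which gives the first bound in (ii).

**Sparsity.** We use Maurey's sampling argument (Pisier, 1981). Let $b$ attain $R_\Gamma(pL)$; we may assume $b\neq0$. Let $b'$ be the average of $\lceil p^{-2}\rceil$ independent vectors, each equal to $\|b\|_1\mathrm{sign}(b_j)e_j$ with probability $|b_j|/\|b\|_1$. Then $\|b'\|_1\le\|b\|_1$, and the variance of $(b-b')^\top X$ is at most $p^2\|b\|_1^2$ on average over $b'$. For some realization, the objective is therefore at most $R_\Gamma(pL)+p\|b\|_1\le2R_\Gamma(pL)$. This completes (ii).

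**Gaussian data.** Here $\mathcal I^{-1}=\Gamma$ and $\mathrm{Var}\,\xi_j=1/\mathrm{Var}(X_j\mid X_{-j},Y)$. So Assumption 2 holds with the stated $\kappa\ge1$. The prefactor in Theorem 4.1 is at least $1/2$. The output of Algorithm 2 is a randomized nested predictor, with the calibration sample as its seed. Both bounds of Corollary 4.3 now follow from the inequality $R_\Gamma(r\tau)\le rR_\Gamma(\tau)$, valid for $r\ge1$. ∎

### C.4 Proof of Theorem 4.4

A set of Lebesgue measure $\ell$ has mass at most $2\Phi(\ell/(2s))-1$ under a Gaussian law of variance $s^2$. This bound is concave in $\ell$. By Jensen's inequality, a random set that covers an independent such Gaussian with probability at least $1-\alpha'$ has expected measure at least
$$2s\,\Phi^{-1}(1-\alpha'/2).\tag{9}$$
Put $\beta=d^{-1/2}(1,\dots,1)$. Applying (9) to $C(X,B_p)-\beta^\top X$ and $\sigma\zeta$ gives $\Lambda^\star\ge2z\sigma$. A constant interval gives $\Lambda^\star\le2z\sqrt{1+\sigma^2}$.

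**Case $p\sqrt d\to0$.** Use (3) with $b=\beta$, and let $L\to\infty$ so slowly that $Lp\sqrt d\to0$. By independence and symmetry,
$$\mathbb E\big(\beta^\top(X-\bar X)\big)^2=\mathbb E(|X_1|-L)_+^2\to0 .$$
The $(1-\alpha)$-quantile $t$ of $|Y-\beta^\top\bar X|$ therefore tends to $z\sigma$. The expected length of $C_t$ is $2t+2Lp\sqrt d$, which tends to $2z\sigma$.

**Case $p\sqrt d\to\infty$.** Given $Y=y$, the vector $X$ is Gaussian with mean $\beta y/(1+\sigma^2)$ and precision matrix $\Theta=I+\beta\beta^\top/\sigma^2$. Fix $y'$ and put $a=(y'-y)/(1+\sigma^2)$. The shift $v=a\beta$ maps this law to the law of $X$ given $Y=y'$. The Gaussian part of Lemma C.1 gives
$$\mathbb P\big(y'\in C(X,B_p)\mid Y=y\big)\ge\mathbb P\big(y'\in C(X,\emptyset)\mid Y=y'\big)-\min\{1,e_d(a)\},\tag{10}$$
where $e_d(a)=\mathbb E|\sum_jh(a\xi_j/\sqrt d)|$ and $\xi\sim N(0,\Theta)$.

The summands are centered, and distinct coordinates of $\xi$ have correlation at most $1/(d\sigma^2)$. By Gebelein's (1941) inequality, functions of two jointly Gaussian variables have absolute correlation at most that of the variables. Hence, for each fixed $a$,
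$$e_d(a)^2\le(1+\sigma^{-2})\,\mathbb E\big(|a\xi_1|-p\sqrt d\big)_+^2\longrightarrow0 .$$

Integrate (10) over independent $y,y'\sim N(0,1+\sigma^2)$. By dominated convergence, an independent copy $Y'$ of $Y$ satisfies
$$\mathbb P\big(Y'\in C(X,B_p)\big)\ge1-\alpha-o(1),$$
uniformly over nested $C$ with $\mathrm{cov}(C)\ge1-\alpha$. Replacing the set by $\emptyset$ on the event $B_p=[d]$ costs at most $p^d=o(1)$. Then (9) gives
$$\mathbb E\big[\Lambda(C(X,B_p))\,;\,B_p\ne[d]\big]\ge2z\sqrt{1+\sigma^2}-o(1).$$
This proves the second limit. Theorem 2.2 transfers the bound to MAR-shift valid methods. ∎
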